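\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\wrep}{\mathrm{with}}
\begin{document}

\title{How far from uniform must a sampling scheme be before it pays to replace?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a scheme for drawing $n$ of $N$ individuals without replacement \emph{safe} if its
Horvitz-Thompson estimator never has larger variance than under sampling with replacement
with the same marginals. Naiman and Torcaso raised the problem of finding explicit
neighborhoods of the uniform scheme in which all schemes are safe. For $2\le n\le N-2$ we
find the largest such Euclidean ball. Its radius is determined exactly when $N$ is even or
$n\ge N/3+1,$ and to within a factor $1+O(N^{-3})$ otherwise. The extremal example changes
form at $n=N/3+1.$ We also show that the uniform scheme remains safe when any
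$\binom{N-2}{n-2}$ samples are forbidden, and that one more can be too many. Finally, we ask
by what relative amount the sample probabilities may vary if stronger comparisons are to
survive. The optimal order is $n/N$ for moment generating functions. For all convex losses of
vector-valued attributes it is $1/N,$ provided $N\ge\max(12n^3,n^4).$
\end{abstract}

\noindent
{\bf 1. Introduction.}

When all samples are equally likely, drawing without replacement gives a sample mean that is
at least as accurate as drawing with replacement. Hoeffding \cite{hoeffding} showed that this
holds for every convex loss function. With unequal probabilities the sample mean gives way to
the Horvitz-Thompson estimator \cite{HT}, and even the comparison of variances depends on the
scheme. We call a scheme \emph{safe} if replacing cannot lower the variance, whatever the
population values are.

Gabler \cite{gabler84} characterized safety by an eigenvalue condition and gave sufficient
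conditions for it. Safety has been proved for Sampford's scheme \cite{gabler81}, conditional
Poisson sampling \cite{qualite} and pivotal sampling \cite{chauvet}. The corresponding
comparison of moment generating functions is what Anari et al.\ \cite{anari} call 1-entropic
independence. They prove it for schemes with a log-concave, or Lorentzian \cite{BH},
generating polynomial.

Naiman and Torcaso \cite{NT} study schemes in which the probability of a sample is affine in
the marginal probabilities. They show that these are safe near the uniform scheme, and give
examples farther out that are not. As they point out in their conclusion, affine schemes are a
small part of the set of all schemes, which has dimension $\binom Nn-1.$ Continuity provides a
safe neighborhood of the uniform scheme in this larger set, and they raise the problem of
describing one explicitly.

We determine how large such neighborhoods can be. Measure the distance of a scheme $P$ from the
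uniform scheme $U$ by $\chi^2(P)=\sum_s(P(s)-U(s))^2/U(s),$ a multiple of the squared Euclidean
distance, and define
\begin{equation}\label{radii}
R_1=\frac{n(n-1)(N-3)}{2N(N-n)(N-n-1)},\qquad R_2=\frac{n(n-1)}{(N-n)(N+n-1)}.
\end{equation}
Our main result is that, for $2\le n\le N-2,$ every scheme with $\chi^2(P)\le\min(R_1,R_2)$ is
safe. The bound is best possible if $N$ is even or $3n\ge N+3.$ In the remaining case it is
best possible up to a factor $1+O(N^{-3}).$ For $3n<N+3$ our extremal scheme has equal marginals
and favors samples that lean toward either half of the population. For larger $n$ it keeps two
individuals from appearing together.

We also consider neighborhoods defined by the ratio of the smallest sample probability to the
largest. The usual criteria leave little room here. For example, Gabler's condition
$\sum_u\min_vP[u\in S\mid v\in S]\ge n-1$ on the sample $S$ holds at $U$ with a relative margin
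of only $1/(N-1).$ For variances, a comparison of densities in the manner of Holley and Stroock
\cite{HS} already tolerates relative changes of order $n/N.$ We show that the same order is
tolerated by all moment generating functions, and that it is optimal. In contrast, Hoeffding's
comparison for vector-valued attributes tolerates exactly the order $1/N$ when
$N\ge\max(12n^3,n^4).$

Section 2 sets up the notation and computes the moments we need. In Section 3 we construct two
families of unsafe schemes, and in Section 4 we prove the matching lower bounds on the distance
from $U.$ Section 5 treats other loss functions, and Section 6 lists what remains open. Two
proofs are deferred to the Appendix.

\medskip\noindent
{\bf 2. Preliminaries}

Throughout, $2\le n\le N-2.$ A \emph{scheme} $P$ is the distribution of a random subset $S$ of
$\{1,\ldots,N\}$ of size $n.$ Listing $S$ in random order gives draws $I_1,\ldots,I_n,$ each with
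distribution $p_u=P[u\in S]/n.$ The subscript ``with'' refers to $n$ independent draws from
${\bf p}=(p_1,\ldots,p_N).$

If individual $u$ has attribute $x_u,$ the Horvitz-Thompson estimator of the population mean is
$Y/n,$ where
$$
Y=\sum_{i=1}^ny_{I_i},\qquad y_u=\frac{x_u}{Np_u}.
$$
We work with an arbitrary vector ${\bf y}\in\mathbb R^N.$ (If $p_u=0,$ the value $y_u$ plays no
role.) Put
$$
Q_{\bf y}=\sum_{u,v\in S,\ u\ne v}y_uy_v=Y^2-\sum_{u\in S}y_u^2.
$$
The two variances of $Y$ differ by $n(n-1)\mathrm{Cov}_P(y_{I_1},y_{I_2}),$ that is,
\begin{equation}\label{diff}
\Var_P(Y)-\Var_{\wrep}(Y)=E_PQ_{\bf y}-\frac{n-1}{n}(E_PY)^2.
\end{equation}
The scheme is \emph{safe} if (\ref{diff}) is nonpositive for all ${\bf y}.$ When all $p_u>0,$
this says that the matrix $\Psi$ of \cite{NT} is positive semidefinite.

{\bf Lemma 1.} If $P$ is unsafe, there is a vector ${\bf z}$ with distinct entries such that
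$E_PQ_{\bf y}>0$ for every ${\bf y}=a({\bf z}+c{\bf 1})$ with $a\neq0$ and $c\in\mathbb R.$

{\bf Proof.} The set where (\ref{diff}) is positive is open and nonempty, so it contains a
vector with distinct entries. This set is invariant under nonzero scaling, and under adding a
constant to all entries, which changes neither variance. Finally, $E_PQ_{\bf y}$ is at least
the quantity in (\ref{diff}). $~~\Box$

Let $\pi_k=n(n-1)\cdots(n-k+1)/\{N(N-1)\cdots(N-k+1)\}$ be the probability under $U$ that $k$
given individuals are all sampled, and define
\begin{equation}\label{kappa}
\kappa=2\pi_2-8\pi_3+6\pi_4=2\pi_2\,\frac{(N-n)(N+3-3n)}{(N-2)(N-3)}.
\end{equation}
Since $1-\pi_2=(N-n)(N+n-1)/\{N(N-1)\}$ and
$$
(N+n-1)(N-3)+(N+3-3n)(N-1)=2N(N-n-1),
$$
the constants in (\ref{radii}) satisfy
\begin{equation}\label{Rid}
\frac{\pi_2^2}{R_2}=\pi_2(1-\pi_2),\qquad
\frac{\pi_2^2}{R_1}=\pi_2(1-\pi_2)+\kappa\Big(\frac12-\frac1N\Big).
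\end{equation}
In particular, $R_1<R_2$ exactly when $3n<N+3.$

Write $e_k=e_k({\bf y})$ for the $k$-th elementary symmetric polynomial in $y_1,\ldots,y_N.$

{\bf Lemma 2.} For every ${\bf y},$
\begin{equation}\label{mom}
E_UQ_{\bf y}=2\pi_2e_2,\qquad
E_UQ_{\bf y}^2=4\big\{\pi_2e_2^2-2(\pi_2-\pi_3)e_1e_3+\kappa e_4\big\}.
\end{equation}
If $\sum_u y_u=0$ and $\sum_u y_u^2=1,$ then
\begin{equation}\label{mom0}
E_UQ_{\bf y}=-\pi_2,\qquad
\Var_U(Q_{\bf y})=\frac{\pi_2^2}{R_1}-\kappa\Big(\sum_uy_u^4-\frac1N\Big).
\end{equation}

{\bf Proof.} The formula for the mean is immediate. Let $m_{22}$ and $m_{211}$ be the sums of
the distinct monomials of the forms $y_u^2y_v^2$ and $y_u^2y_vy_w,$ with distinct indices. Then
$$
e_2^2=m_{22}+2m_{211}+6e_4,\qquad e_1e_3=m_{211}+4e_4.
$$
Applying the first identity to the sampled values gives
$$
E_U(Q_{\bf y}/2)^2=\pi_2m_{22}+2\pi_3m_{211}+6\pi_4e_4,
$$
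and eliminating $m_{22}$ and $m_{211}$ gives (\ref{mom}). Under the stated normalization,
Newton's identities give $e_1=0,$ $e_2=-\frac12$ and $4e_4=\frac12-\sum_u y_u^4.$ So (\ref{mom0})
follows from (\ref{Rid}). $~~\Box$

\medskip\noindent
{\bf 3. Two Classes of Unsafe Schemes}

The first construction separates two individuals. Fix a sample $s_0$ that contains 1 and 3 but
not 2. For $0\le\tau\le1,$ give weight 0 to the samples containing both 1 and 2, weight $1-\tau$
to $s_0,$ and weight 1 to all other samples. Let $P_\tau$ be proportional to these weights. Then
$P_0/U$ equals $1/(1-\pi_2)$ on its support, so
$$
\chi^2(P_0)=\frac{\pi_2}{1-\pi_2}=R_2.
$$

{\bf Proposition 1.} The scheme $P_\tau$ is unsafe for $0<\tau\le1.$

{\bf Proof.} Let $K=\binom{N-2}{n-1}$ and $K'=\binom{N-3}{n-2}.$ Then $1\le K'<K$ because
$2\le n\le N-2.$ Hence
$$
d=P_\tau[3\in S\mid1\in S]-P_\tau[3\in S\mid2\in S]=\frac{K'-\tau}{K-\tau}-\frac{K'}{K}<0.
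$$
For ${\bf y}=(1/p_1,-1/p_2,t,0,\ldots,0),$ the right side of (\ref{diff}) equals
$2ndt-n(n-1)p_3^2t^2.$ This is positive for small $t<0.$ $~~\Box$

The second construction splits the population into halves. Configurations with two blocks also
appear in the related problem of which edge lengths guarantee a Euclidean simplex \cite{DW}.
Define
$$
\epsilon_N=\left\{\begin{array}{ll}0&\mbox{ if $N$ is even,}\\
4/\{(N+1)(N-2)^2\}&\mbox{ if $N$ is odd.}\end{array}\right.
$$

{\bf Proposition 2.} If $3n<N+3,$ there are unsafe schemes $P$ with all $p_u=1/N$ and with
$\chi^2(P)$ arbitrarily close to $R_1/(1-\epsilon_N).$

{\bf Proof.} Let $k=\lfloor N/2\rfloor.$ Take $y_u=\sqrt{(N-k)/(kN)}$ for $u\le k$ and
$y_u=-\sqrt{k/((N-k)N)}$ for $u>k.$ Then $\sum_u y_u=0,$ $\sum_u y_u^2=1,$ and
$$
y_u^2=my_u+\frac1N,\qquad\mbox{where }\ m=\frac{N-2k}{\sqrt{Nk(N-k)}}.
$$
It follows that $\sum_u y_u^3=m$ and $\sum_u y_u^4=m^2+1/N.$ Here $m=0$ for even $N,$ and
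$m^2=4/\{N(N^2-1)\}$ for odd $N.$

Put $v=n(N-n)/\{N(N-1)\}$ and $m'=m(N-2n)/(N-2).$ We have
$$
E_UY=0,\qquad E_UY^2=\pi_1-\pi_2=v,\qquad E_UY^3=(\pi_1-3\pi_2+2\pi_3)m=vm'.
$$
So $H=Y^2-m'Y-v$ satisfies $E_UH=E_U[HY]=0,$ and
$$
Q_{\bf y}=Y^2-mY-n/N=H-(m-m')Y-\pi_2.
$$
By (\ref{mom0}) and (\ref{kappa}),
\begin{eqnarray*}
E_UH^2&=&\frac{\pi_2^2}{R_1}-m^2\Big\{\kappa+\frac{4(n-1)^2v}{(N-2)^2}\Big\}\\
&=&\frac{\pi_2^2}{R_1}-m^2\,\frac{2\pi_2N(N-n)(N-n-1)}{(N-2)^2(N-3)}\\
&=&\frac{\pi_2^2}{R_1}\Big\{1-m^2\frac{N(N-1)}{(N-2)^2}\Big\}
\ =\ \frac{\pi_2^2}{R_1}(1-\epsilon_N).
\end{eqnarray*}

Let $b_0=\pi_2/E_UH^2,$ and set $P=(1+bH)U$ for $b$ slightly larger than $b_0.$ We check that
$P$ is positive. Since $|m'|\le|m|$ and $m^2\le v,$ we have $H\ge-v-m^2/4\ge-5v/4.$ Since
$3n\le N+2,$
$$
(1-\epsilon_N)b_0v=\frac{n(N-3)}{2N(N-n-1)}\le\frac{(N+2)(N-3)}{2N(2N-5)}\le\frac12.
$$
As $\epsilon_N\le2/27,$ this gives $b_0H\ge-27/40,$ so $P$ is a scheme.

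Now $E_PY=0$ and $E_PQ_{\bf y}=bE_UH^2-\pi_2>0,$ so $P$ is unsafe. Its marginals are constant on
each block, and $E_PY=0$ forces them to equal $1/N.$ Finally, $\chi^2(P)=b^2E_UH^2,$ which tends
to $R_1/(1-\epsilon_N)$ as $b\downarrow b_0.$ $~~\Box$

\medskip\noindent
{\bf 4. Main results}

We now bound the distance from $U$ to an arbitrary unsafe scheme. Lemma 1 leaves us free to add
a constant to ${\bf y},$ and we use this freedom to remove the term $e_1e_3$ from (\ref{mom}).
The sign of $\kappa$ decides which of the two factors should vanish.

{\bf Theorem 1.} Let $2\le n\le N-2.$ Every scheme with $\chi^2(P)\le\min(R_1,R_2)$ is safe. The
infimum $R$ of $\chi^2(P)$ over unsafe schemes satisfies
$$
\begin{array}{ll}
R=R_2&\mbox{ if } 3n\ge N+3,\\
R=R_1&\mbox{ if $3n<N+3$ and $N$ is even,}\\
R_1\le R\le R_1/(1-\epsilon_N)&\mbox{ if $3n<N+3$ and $N$ is odd.}
\end{array}
$$

{\bf Proof.} The upper bounds on $R$ come from Proposition 1, with $\tau\downarrow0,$ and from
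Proposition 2. For the rest, let $P$ be unsafe and take ${\bf z}$ from Lemma 1. We claim that for
some ${\bf y}=a({\bf z}+c{\bf 1})$ with $a\neq0,$ the statistic $Q=Q_{\bf y}$ satisfies
\begin{equation}\label{claim}
E_UQ<0,\qquad \Var_U(Q)\le\frac{(E_UQ)^2}{\min(R_1,R_2)}.
\end{equation}
Given this, $E_PQ>0$ and the Cauchy-Schwarz inequality yield
$$
|E_UQ|<E_PQ-E_UQ=E_U\big[(P/U-1)(Q-E_UQ)\big]\le\sqrt{\chi^2(P)\Var_U(Q)},
$$
and so $\chi^2(P)>\min(R_1,R_2).$ It remains to prove (\ref{claim}).

{\bf Case 1.} $3n<N+3,$ so that $\kappa>0.$ Choose $a$ and $c$ so that $\sum_u y_u=0$ and
$\sum_u y_u^2=1.$ Then $\sum_u y_u^4\ge1/N,$ and (\ref{claim}) follows from (\ref{mom0}).

{\bf Case 2.} $3n\ge N+3,$ so that $\kappa\le0.$ The polynomial $h(c)=\prod_u(c+z_u)$ has $N$
simple real roots. By Rolle's theorem, the roots of its nonconstant derivatives are also real
and simple. Taylor's formula gives
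$$
e_k({\bf z}+c{\bf 1})=h^{(N-k)}(c)/(N-k)!.
$$
Thus $q(c)=e_4({\bf z}+c{\bf 1})$ is a quartic with positive leading coefficient and four simple
real roots, and
$$
q'(c)=(N-3)\,e_3({\bf z}+c{\bf 1}),\qquad q''(c)=(N-3)(N-2)\,e_2({\bf z}+c{\bf 1}).
$$
Let $c$ maximize $q$ between its second and third roots. There $q>0$ and $q'=0,$ and $q''<0$
because the roots of $q'$ are simple. So ${\bf y}={\bf z}+c{\bf 1}$ has $e_4>0,$ $e_3=0$ and
$e_2<0.$ By (\ref{mom}), $E_UQ<0$ and
$$
E_UQ^2\le4\pi_2e_2^2=(E_UQ)^2/\pi_2.
$$
Since $1/\pi_2-1=1/R_2,$ this is (\ref{claim}). $~~\Box$

Suppose $N\to\infty$ and $n/N\to f\in(0,1).$ Then $R$ tends to $f^2/\{2(1-f)^2\}$ if $f\le1/3,$
and to $f^2/(1-f^2)$ if $f\ge1/3.$

{\bf Example.} For $N=4$ and $n=2$ the theorem gives $R=1/8.$ Give probability $w$ to each of
$\{1,2\}$ and $\{3,4\},$ and $(1-2w)/4$ to each other pair. Then $\chi^2(P)=18(w-1/6)^2.$ For
${\bf y}=(1,1,-1,-1)$ we have
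$$
\Var_P(Y)=8w,\qquad \Var_{\wrep}(Y)=2.
$$
So replacing is better as soon as $w$ passes $1/4,$ where $\chi^2(P)=1/8.$ The numerical example
in \cite{NT}, which has the same $N$ and $n,$ lies at $\chi^2(P)\approx.65.$

If the neighborhood is defined by an upper bound on the sample probabilities, then the scheme
$P_0$ is extremal for all sample sizes.

{\bf Theorem 2.} Let $2\le n\le N-2.$ If
$$
P(s)\le\Big\{\binom Nn-\binom{N-2}{n-2}\Big\}^{-1}\quad\mbox{for every sample } s,
$$
then $P$ is safe. No larger bound has this property.

{\bf Proof.} The hypothesis says that $(1-\pi_2)P\le U,$ so $U=(1-\pi_2)P+\pi_2P'$ for some
scheme $P'.$ If $P$ is unsafe, Lemma 1 gives ${\bf y}$ with $\sum_u y_u=0,$ $\sum_u y_u^2=1$ and
$E_PQ_{\bf y}>0.$ Since $Q_{\bf y}\ge-\sum_{u\in S}y_u^2\ge-1,$ we get $E_UQ_{\bf y}>-\pi_2,$
contradicting (\ref{mom0}). For the last assertion, let $\tau\downarrow0$ in Proposition 1.
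$~~\Box$

Together with the case $\tau=1$ of Proposition 1, this settles how many samples a rejection rule
can discard while safety remains guaranteed.

{\bf Corollary 1.} Let $2\le n\le N-2,$ and draw simple random samples until one is found that is
not on a given forbidden list. If the list has at most $\binom{N-2}{n-2}$ entries, the resulting
scheme is safe. There is a list with $\binom{N-2}{n-2}+1$ entries for which it is unsafe.

\medskip\noindent
{\bf 5. Other Loss Functions}

We now measure departure from uniformity by
$$
\eta(P)=1-\frac{\min_sP(s)}{\max_sP(s)},
$$
and write $t_+=\max(t,0)$ and $t_-=\max(-t,0).$ Our treatment of exponential losses rests on a
quantitative form of Maclaurin's inequality. Aldaz \cite{aldaz} found a remainder of the same kind
in the inequality between the arithmetic and geometric means.

{\bf Lemma 3.} Let $w_1,\ldots,w_N>0$ and $\bar e_k=e_k({\bf w})/\binom Nk.$ Let $\sigma^2$ be the
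variance of $\sqrt{w_u}$ when $u$ is uniform on $\{1,\ldots,N\}.$ Then
$$
\bar e_1-\bar e_n^{\,1/n}\ge\frac{n-1}{2N}\,\sigma^2.
$$

{\bf Proof.} This is given in the Appendix.

{\bf Theorem 3.} Let $2\le n\le N-2.$ If $\eta(P)\le(n-1)/(18N),$ then
$E_Pe^{tY}\le E_{\wrep}e^{tY}$ for all ${\bf y}\in\mathbb R^N$ and $t\in\mathbb R.$

{\bf Proof.} Put $w_u=e^{ty_u}$ and $F=\prod_{u\in S}w_u.$ We must show that
$E_PF\le(\sum_u p_uw_u)^n.$ By homogeneity we may rescale ${\bf w}$ so that $E_UF=\bar e_n=1.$
Define
$$
W=F-1-\sum_{u\in S}(w_u-1).
$$
Since $a^n\ge1+n(a-1)$ for $a>0,$ it is enough to show that $E_PW\le0.$

Let $G=-E_UW=n(\bar e_1-1)$ and $D=n\sigma^2.$ By Lemma 3, $G\ge(n-1)D/(2N)\geq 0.$ With
$g=\max(P/U)$ and $\eta=\eta(P),$
$$
E_PW\le gE_UW_+-(1-\eta)gE_UW_-=g\,(\eta E_UW_--G).
$$
So it suffices to prove
\begin{equation}\label{goal}
E_UW_-\le\frac{18N}{n-1}\,G.
\end{equation}

Let $r_u=\sqrt{w_u}-1>-1,$ $L=\sum_{u\in S}r_u$ and $V=\sum_{u\in S}r_u^2.$ Each number
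$(1+r_u)e^{-r_u}$ lies in $[0,1]$ and is at least $1-r_u^2.$ Their product $T$ over $u\in S$
therefore satisfies $1-\min(V,1)\le T\le1.$ Also $\sqrt F=e^LT\ge(1+L)T.$ Using $F\ge2\sqrt F-1,$
we obtain
$$
-W=1+2L+V-F\le V+2(1+L)(1-T)\le3V+2L_+\min(V,1).
$$
Put $\ell=E_UL$ and $B=E_UV,$ so that
$$
G=2\ell+B,\qquad B=D+\ell^2/n,\qquad\Var_U(L)=\frac{N-n}{N-1}D\le D.
$$
Since $L_+\min(V,1)\le|L-\ell|\sqrt V+\ell_+,$ the Cauchy-Schwarz inequality gives
$$
E_UW_-\le3B+2\sqrt{BD}+2\ell_+.
$$
If $\ell\ge0,$ the right side is at most $5B+2\ell\le5G.$ If $\ell<0,$ then $|\ell|\le n$ and
$|\ell|=(B-G)/2\le B/2.$ Hence $B\le D+B/2,$ that is, $B\le2D,$ and the right side is at most
$(6+2\sqrt2)D\le9D.$ In both cases (\ref{goal}) holds. $~~\Box$

The conclusion of Theorem 3 implies safety, as one sees by expanding to second order in $t.$ The
next result therefore shows that the hypothesis can be relaxed by at most an absolute constant
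factor. (When $4n\ge N-2$ this already follows from Proposition 1, because $\eta(P)\le1$ for
every scheme.)

{\bf Theorem 4.} If $n\ge2$ and $4n/(N-2)<\eta<1,$ there is an unsafe scheme with
$\eta(P)\le\eta.$

{\bf Proof.} Form $k=\lfloor N/2\rfloor$ disjoint pairs of individuals. Let ${\bf y}$ take the
values $1$ and $-1$ in each pair, and 0 on the individual left over, if there is one. Write
$Q=Q_{\bf y}.$ Let $P(s)$ be proportional to $1-\eta$ where $Q<0,$ and to 1 elsewhere. Interchanging
the members of all pairs preserves $Q$ and reverses the sign of $Y,$ so $E_PY=0.$ By (\ref{diff}),
$P$ is unsafe provided that
\begin{equation}\label{need}
\eta E_UQ_->-E_UQ=2k\pi_2.
\end{equation}

Under $U,$ let $E'$ denote expectation given the number of sampled members of each pair. This
fixes $V=\sum_{u\in S}y_u^2$ and the number $J\le V$ of pairs with exactly one sampled member.
Conditionally, $Y$ is a sum of $J$ independent random signs and $Q=Y^2-V.$ Hence $E'Q_-\ge V-J.$

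If $J\ge1,$ the first three moments of $\xi=Y^2/J$ are $1,$ $3-2/J$ and $15-30/J+16/J^2.$ Thus
$$
E'(1-\xi)_+\ge E'\big[(1-\xi)(1-\xi/6)^2\big]
=\Big(1-\frac1J\Big)\Big(\frac13+\frac4{9J}\Big).
$$
It follows that $3E'Q_-\ge J-1,$ which is also true for $J=0.$ Adding the two bounds and averaging,
we get $4E_UQ_-\ge2kn/N-1.$ So (\ref{need}) holds for even $N$ if $\eta>4n/(N-1),$ and for odd $N$
if $\eta>4n/\{N-n/(n-1)\}.$ Both follow from the hypothesis. $~~\Box$

{\bf Remark 1.} Log-concavity of the generating polynomial is preserved when we condition on $n-2$
individuals being sampled, and it implies safety \cite{anari,BH}. By Theorem 4, applied to samples
of size 2 from $N-n+2$ individuals, it can fail with $\eta(P)\le\eta$ whenever $8/(N-n)<\eta<1.$
So when $n$ and $N-n$ are both large, Theorem 3 covers schemes that are not log-concave.

We turn to arbitrary convex losses. Say that $P$ has \emph{Hoeffding's property} if
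$E_P\phi(Y)\le E_{\wrep}\phi(Y)$ for every dimension $d,$ all $y_1,\ldots,y_N\in\mathbb R^d$ and
all convex $\phi:\mathbb R^d\to\mathbb R.$ Let $M_u$ be the number of times $u$ is drawn. Since $Y$
is linear in ${\bf M}=(M_1,\ldots,M_N),$ and ${\bf M}$ is itself of the form $Y,$ it is equivalent
to require the comparison for all convex functions of ${\bf M}.$

{\bf Theorem 5.} If $n\geq2,$ $N\ge12n^3$ and $\eta(P)\le1/(12N),$ then $P$ has Hoeffding's property.

{\bf Proof.} This is given in the Appendix.

Unlike the bound in Theorem 3, this one does not grow with $n.$ When $N\ge n^4,$ it cannot.

{\bf Theorem 6.} If $n\ge2,$ $N\ge n^4$ and $4/N<\eta<1,$ there is a scheme with all $p_u=1/N$ and
$\eta(P)\le\eta$ that does not have Hoeffding's property.

{\bf Proof.} Arrange the population in a circle. Call two distinct individuals neighbors if they are
at most $k=\lfloor(N-1)/(2n(n-1))\rfloor$ steps apart. Then $k\ge1,$ there are $2kN$ ordered pairs
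of neighbors, and $\frac12\le2kN\pi_2\le1.$ Let $P(s)$ be proportional to $1-\eta$ if $s$ contains
two neighbors, and to 1 otherwise. By rotational symmetry, $p_u=1/N.$ Under $U$ the sample contains
two neighbors with probability at most $kN\pi_2\le\frac12.$ So for neighbors $u,v,$
$$
P[u,v\in S]\le\pi_2\,\frac{1-\eta}{1-\eta/2}\le\pi_2(1-\eta/2).
$$

Strassen's theorem \cite{strassen} states that if two integrable random vectors satisfy
$E\phi(A)\le E\phi(B)$ for all convex $\phi,$ then they can be coupled so that $E[B\mid A]=A.$
Suppose $P$ has Hoeffding's property. We can then couple $S$ with the count vector ${\bf M}$ of a
sample with replacement so that $d_u=M_u-1_{\{u\in S\}}$ has mean zero given $S,$ for every $u.$
For neighbors $u,v,$
$$
E[d_ud_v]=E[M_uM_v]-P[u,v\in S]\ge\pi_2\Big(1-\frac1N\Big)-\pi_2\Big(1-\frac\eta2\Big)>\frac{\pi_2}N.
$$
Summing over ordered pairs of neighbors gives
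\begin{equation}\label{pos}
E\sum_{u\ne v}(d_ud_v)_+>\frac1{2N}.
\end{equation}

On the other hand, almost surely $M_u=0$ for $u\notin S,$ since $M_u$ is nonnegative with
conditional mean zero. So the positive parts of the integers $d_u$ sum to the number $K$ of draws
that repeat an earlier draw. The negative parts have the same sum. Therefore
$\sum_{u\ne v}(d_ud_v)_+\le2K(K-1).$ Now $K$ is at most the number of pairs of draws that coincide.
These $\binom n2$ coincidences are pairwise independent, each with probability $1/N.$ Hence
$$
2E[K(K-1)]\le\frac2{N^2}\binom n2^2\le\frac{n^4}{2N^2}\le\frac1{2N},
$$
which contradicts (\ref{pos}). $~~\Box$

\medskip\noindent
{\bf 6. Conclusions.}

We set out to make explicit the safe neighborhoods whose existence is noted in \cite{NT}, with no
structural assumption on the scheme. For $2\le n\le N-2,$ Theorem 2 gives the largest neighborhood
defined by an upper bound on the sample probabilities. Theorem 1 gives the largest Euclidean ball,
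apart from a relative gap of order $N^{-3}$ when $N$ is odd and $3n<N+3.$ Many schemes outside these
neighborhoods are also safe, but their safety cannot be inferred from these measures of closeness
to $U$ alone.

We have not found the best constants in Section 5, nor the order of the tolerance for Hoeffding's
property when $N<\max(12n^3,n^4).$ The case of arbitrary convex losses and \emph{real-valued}
attributes is also open. For $N\ge12n^3,$ Theorems 4 and 5 place its tolerance between $1/(12N)$
and $4n/(N-2).$

\newpage
\begin{center}{\bf Appendix.}\end{center}

{\bf Proof of Lemma 3.} The number $\bar e_n^{\,1/n}$ is the geometric mean of the ratios
$\bar e_{k+1}/\bar e_k,$ $k=0,\ldots,n-1,$ and so is at most their arithmetic mean. It is therefore
enough to show that
\begin{equation}\label{step}
\bar e_1-\bar e_{k+1}/\bar e_k\ge(k/N)\,\sigma^2.
\end{equation}
This is trivial for $k=0.$ Let $k\ge1$ and $a=k/N,$ and write ${\bf w}_{-u}$ for ${\bf w}$ with
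entry $u$ deleted. Define
$$
q_u=\frac{w_ue_{k-1}({\bf w}_{-u})}{e_k({\bf w})}=1-\frac{e_k({\bf w}_{-u})}{e_k({\bf w})},\qquad
t_u=\frac a{1-a}\,\frac{e_k({\bf w}_{-u})}{e_{k-1}({\bf w}_{-u})}.
$$
Then $\sum_u q_u=k$ and
\begin{equation}\label{qu}
q_u-a=a(1-a)\,\frac{w_u-t_u}{aw_u+(1-a)t_u}.
\end{equation}
From $(k+1)e_{k+1}({\bf w})=\sum_uw_ue_k({\bf w}_{-u})$ we get
$\bar e_{k+1}/\bar e_k=\sum_uw_u(1-q_u)/(N-k).$ Hence, for any $\tau,$
\begin{equation}\label{cov}
\bar e_1-\bar e_{k+1}/\bar e_k=\frac1{N(1-a)}\sum_u(w_u-\tau)(q_u-a).
\end{equation}

Newton's inequalities \cite{HLP} imply $e_{k-1}^2\ge e_ke_{k-2},$ so $e_k/e_{k-1}$ is nondecreasing
in each of its positive arguments. Consequently $w_u\ge w_v$ implies $t_u\le t_v.$ The closed
intervals with endpoints $w_u$ and $t_u$ therefore intersect pairwise, and so have a common point
$\tau>0.$ The right side of (\ref{qu}) is decreasing in $t_u$ and vanishes at $t_u=w_u.$ Since
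$\tau$ lies between $w_u$ and $t_u,$
$$
(w_u-\tau)(q_u-a)\ge a(1-a)\,\frac{(w_u-\tau)^2}{aw_u+(1-a)\tau}
\ge a(1-a)\big(\sqrt{w_u}-\sqrt\tau\big)^2.
$$
The sum of the right side over $u$ is at least $a(1-a)N\sigma^2,$ so (\ref{cov}) gives (\ref{step}).
$~~\Box$

\medskip
{\bf Proof of Theorem 5.} Let $F$ be a convex function of ${\bf M},$ regarded as a symmetric function
of the draws ${\bf I}=(I_1,\ldots,I_n).$ In this proof, $E$ and $\Pr$ without a subscript refer to
independent uniform draws. Subtracting a linear function of ${\bf M}$ affects neither convexity nor
the inequality to be proved. After subtracting $\sum_i\psi(I_i),$ where
$\psi(u)=E[F\mid I_1=u]-\frac{n-1}nEF,$ we may assume that
\begin{equation}\label{center}
E[F\mid I_1=u]=0\quad\mbox{for all }u.
\end{equation}
For an $(n-2)$-tuple ${\bf r},$ convexity gives
$$
c(u,v,{\bf r})=\tfrac12F(u,u,{\bf r})+\tfrac12F(v,v,{\bf r})-F(u,v,{\bf r})\ge0.
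$$
Put $b=\binom n2$ and $\beta=b/N\le1/48,$ and define
$$
G=EF-E_UF=-E_UF,\quad A=E|F|,\quad\Gamma=Ec({\bf I}),\quad\Gamma_1=E_Uc({\bf I}).
$$
We bound the last three quantities in terms of $G,$ the gain from not replacing under $U.$

{\bf Step 1.} We start from the averaging argument behind Hoeffding's theorem \cite{hoeffding}.
Condition on which of the independent draws coincide, and let $m_1,\ldots,m_n$ be the multiplicities,
padded with zeros. The count vector is then obtained by assigning these multiplicities at random to the
members of a simple random sample $S.$ Its mean given $S$ is the indicator of $S.$ By Jensen's
inequality, the conditional mean of $F$ is at least $E_UF.$ Thus $G\ge0,$ and
$$
G\ge\Pr[\Omega]\,\big(E[F\mid\Omega]-E_UF\big)
$$
for every event $\Omega$ determined by the coincidences.

For $\Omega=\{I_1=I_2\},$ the right side is $(\Gamma+G)/N.$ For the event that exactly one pair of
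draws coincides, it is $\beta\prod_{i=1}^{n-2}(1-i/N)\,\Gamma_1\ge\beta(1-\beta)\Gamma_1.$ So
\begin{equation}\label{gam}
\Gamma\le NG,\qquad b\Gamma_1\le NG/(1-\beta).
\end{equation}
Also, suppressing ${\bf r},$ we have the identity
$$
F(u,u)=F(u,v)+F(u,w)-F(v,w)+c(u,v)+c(u,w)-c(v,w).
$$
Taking all arguments independent and uniform gives
\begin{equation}\label{diag}
E\big[\,|F|\ \big|\ I_1=I_2\big]\le3(A+\Gamma).
\end{equation}

{\bf Step 2.} Let ${\bf I}'$ be an independent copy of ${\bf I}.$ For $B\subseteq\{1,\ldots,n\},$ let
$F_B$ be the value of $F$ at the tuple that agrees with ${\bf I}$ on $B$ and with ${\bf I}'$ elsewhere.
Writing $[i]=\{1,\ldots,i\}$ and telescoping twice,
\begin{eqnarray*}
T&:=&F_{[n]}-\sum_{i=1}^nF_{\{i\}}+(n-1)F_\emptyset\\
&=&\sum_{i<j}\big(F_{[i]\cup\{j\}}-F_{[i]}-F_{[i-1]\cup\{j\}}+F_{[i-1]}\big).
\end{eqnarray*}
By (\ref{center}), $E[T\mid{\bf I}]=F({\bf I}),$ so $A\le E|T|.$

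Let $\cal D$ be the event that all $2n$ draws are distinct. Each term in the last sum is a mixed second
difference in coordinates $i$ and $j.$ It is unchanged when $F$ is replaced by $-c,$ with $c$ formed
in those two coordinates. Therefore $E[|T|1_{\cal D}]\le4b\Gamma_1.$

Off $\cal D$ we use the first expression for $T,$ whose coefficients have absolute sum $2n.$ Fix $B$
and take a union bound over the pairs of draws that might coincide. For the $b$ pairs among the
arguments of $F_B$ we use (\ref{diag}). Any other coincidence is independent of $F_B.$ This gives
$$
E\big[|F_B|1_{{\cal D}^c}\big]\le\frac{3b(A+\Gamma)+\{\binom{2n}2-b\}A}N\le\frac{3n^2(A+\Gamma)}N.
$$
As $6n^3/N\le\frac12,$ we conclude that $A\le4b\Gamma_1+(A+\Gamma)/2,$ that is,
$A\le8b\Gamma_1+\Gamma.$ Independent uniform draws $I_1,\ldots,I_n$ are distinct with probability at
least $1-\beta.$ So, by (\ref{gam}),
\begin{equation}\label{L1}
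E_U|F|\le\frac A{1-\beta}\le\frac{9NG}{(1-\beta)^2}\le10NG.
\end{equation}

{\bf Step 3.} The hypothesis gives $|P/U-1|\le\varepsilon,$ where $\varepsilon=1/(11N).$ By (\ref{L1}),
$$
E_PF\le-G+10\varepsilon NG=-G/11.
$$
The numbers $h_u=p_u-1/N$ sum to zero and satisfy $|h_u|\le\varepsilon/N.$ For $0\le t\le1,$ let
$\Phi(t)$ be the mean of $F$ under independent draws with probabilities $1/N+th_u.$ By (\ref{center}),
$\Phi(0)=\Phi'(0)=0.$ Let $E_t$ denote the mean over $n-2$ such draws ${\bf r}.$ Then
$$
\Phi''(t)=2b\sum_{u,v}h_uh_vE_tF(u,v,{\bf r})=-2b\sum_{u,v}h_uh_vE_tc(u,v,{\bf r})
\ge-2b\varepsilon^2(1+\varepsilon)^{n-2}\Gamma.
$$
Since $b\varepsilon(1+\varepsilon)^{n-2}\le1$ and $\Gamma\le NG,$ Taylor's theorem gives
$$
E_{\wrep}F=\Phi(1)\ge-\varepsilon NG=-G/11\ge E_PF.~~\Box
$$

\begin{thebibliography}{99}
\bibitem{aldaz} J.~M. Aldaz. Self-improvement of the inequality between arithmetic and geometric means.
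\emph{J. Math. Inequal.}, 3:213--216, 2009.
\bibitem{anari} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham and T.-D. Vuong. Entropic independence I:
Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising
models. arXiv:2106.04105, 2021.
\bibitem{BH} P.~Br\"and\'en and J.~Huh. Lorentzian polynomials. \emph{Ann. of Math.}, 192:821--891, 2020.
\bibitem{chauvet} G.~Chauvet and A.~Ruiz-Gazen. A comparison of pivotal sampling and unequal probability
sampling with replacement. arXiv:1609.02688, 2016.
\bibitem{DW} B.~V. Dekster and J.~B. Wilker. Edge lengths guaranteed to form a simplex.
\emph{Arch. Math.}, 49:351--366, 1987.
\bibitem{gabler81} S.~Gabler. A comparison of Sampford's sampling procedure versus unequal probability
sampling with replacement. \emph{Biometrika}, 68:725--727, 1981.
\bibitem{gabler84} S.~Gabler. On unequal probability sampling: sufficient conditions for the superiority
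of sampling without replacement. \emph{Biometrika}, 71:171--175, 1984.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya. \emph{Inequalities}. Cambridge University
Press, second edition, 1952.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models.
\emph{J. Statist. Phys.}, 46:1159--1194, 1987.
\bibitem{HT} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a
finite universe. \emph{J. Amer. Statist. Assoc.}, 47:663--685, 1952.
\bibitem{NT} D.~Q. Naiman and F.~Torcaso. To replace or not to replace in finite population sampling.
arXiv:1606.01782, 2016.
\bibitem{qualite} L.~Qualit\'e. A comparison of conditional Poisson sampling versus unequal probability
sampling with replacement. \emph{J. Statist. Plann. Inference}, 138:1428--1432, 2008.
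\bibitem{strassen} V.~Strassen. The existence of probability measures with given marginals.
\emph{Ann. Math. Statist.}, 36:423--439, 1965.
\end{thebibliography}

\end{document}
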